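# The Sharp Regularization Exponent for Convergence of Bounded Iterates of a Proximal Newton Method with Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a regularized proximal Newton method, with any fixed number of correction steps, for minimizing $f+\psi$. Here $f$ is real analytic and may be nonconvex, while $\psi$ is convex, subanalytic and locally Lipschitz on its closed domain. The Hessian is shifted to be positive semidefinite and is then regularized by a multiple of the $\delta$-th power of the stationarity residual. For $0<\delta\le 2/3$, we prove that every bounded sequence of iterates has finite length and converges to a stationary point. No error bound and no restriction on the Łojasiewicz exponent is assumed. The value $2/3$ is sharp: for every $\delta>2/3$ there is a polynomial on a compact spectrahedron in $R^5$ for which, from an open set of starting points, the iterates accumulate on a whole circle. If $f$ is convex or $\psi$ is polyhedral, bounded iterates converge for all $0<\delta<1$. With $\delta=2/3$ and two corrections, the convergence is cubic whenever the residual bounds, near the limit, the distance to the stationary points at which $\nabla^2f$ is positive semidefinite.

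**Keywords:** regularized Newton method, proximal Newton method, nonconvex optimization, Łojasiewicz inequality, local error bound, cubic convergence

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n}F(x):=f(x)+\psi(x),\tag{1}$$

where $f$ is smooth, with gradient $g(x)$ and Hessian $H(x)$, and $\psi:R^n\to R\cup\{+\infty\}$ is proper, closed and convex. Convex constraints are included by taking $\psi$ to be an indicator function. The norm $\|\cdot\|$ is always the 2-norm. We write

$$P(x)=\operatorname{prox}_\psi(x-g(x)),\qquad r(x)=\|x-P(x)\|,\qquad \Lambda(x)=\max(0,-\lambda_{\min}(H(x))).$$

A point is stationary exactly when $r(x)=0$. If $\psi=0$, then $r(x)=\|g(x)\|$.

A regularized Newton method replaces $H_k=H(x_k)$ by $H_k+\mu_kI$ in the quadratic model of $f$. A standard choice is

$$\mu_k=\alpha\Lambda(x_k)+\lambda_k\,r(x_k)^\delta,\qquad \alpha\ge1.\tag{2}$$

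For $\psi=0$ and convex $f$, Li, Fukushima, Qi and Yamashita (2004) proved quadratic convergence with $\delta=1$ under a local error bound. Ueda and Yamashita (2010) analysed (2) for nonconvex $f$. Zhou and Chen (2013), in the convex case, and Wang and Qin (2015), in the nonconvex case, added a correction step that reuses the matrix, and obtained cubic convergence. The local theory of Wang and Qin assumes that the iterates converge, whereas their global theorem gives only $\liminf\|g(x_k)\|=0$.

For the composite problem, convergence of the iterates under a vanishing regularization has been derived from error bounds. See Yue, Zhou and So (2019) and Mordukhovich, Yuan, Zeng and Zhang (2023) for convex $f$, and Lee and Wright (2026) for recent local results. The closest work to ours is that of Liu, Pan, Wu and Yang (2022), who treat nonconvex $f$ with a regularization of the type (2). They prove convergence of the iterates under the Kurdyka–Łojasiewicz property when $\delta=0$. For $0<\delta<1$, the range that gives superlinear convergence, they require a Hölderian error bound with a restricted exponent. A variant without line search is due to vom Dahl and Kanzow (2024). For smooth problems, Truong (2022) restricts the Łojasiewicz exponent or the critical set, and Zeng, Liu, Ouyang and Milzarek (2026) use a curvature test with a steepest descent safeguard.

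We ask for which $\delta$ bounded iterates always converge when the data are analytic or subanalytic. The usual argument (Absil, Mahony & Andrews, 2005; Attouch, Bolte & Svaiter, 2013) does not decide this. A step $d$ gives a decrease of order $\mu_k\|d\|^2$ and a subgradient of order $\mu_k\|d\|+\|d\|^2$. Since $\|d\|$ can be of order $r(x_k)/\mu_k$, these estimates match only for $\delta\le1/2$.

We show that the threshold is $2/3$. Under Assumption 2.1 below, and for any fixed number $J\ge0$ of corrections, we prove the following.

- For $0<\delta\le2/3$, bounded iterates have finite length and converge to a stationary point. The same holds for $0<\delta<1$ if $f$ is convex or $\psi$ is polyhedral (Theorem 2.1).
- For each $\delta>2/3$, convergence fails from an open set of starting points for some polynomial minimized subject to a linear matrix inequality (Theorem 3.1).
- For $0<\delta<1$, iterates that converge to a stationary point satisfying the error bound in Assumption 4.1 do so with order $1+(J+1)\delta$ (Theorem 4.1).

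Thus, without correction, no exponent guarantees both convergence of bounded iterates and a quadratic rate under the error bound. With $\delta=2/3$ and two corrections, one has the first property together with a cubic rate.

Two ideas in the convergence proof come from earlier work. Reducing an inequality to a curve of worst points is the method of Kurdyka (1998). The observation that convexity and a bounded fourth derivative control the cubic Taylor term was used by Nesterov (2021). It also lies behind the exponent $2/3$ in the convex complexity bounds of Doikov, Mishchenko and Nesterov (2024). We need a version that uses curvature bounds only at the two ends of a segment. As for counterexamples, Bolte and Pauwels (2022) constructed nonconvergent Newton and mirror dynamics for smooth convex functions that are not analytic. Our example has polynomial data.

Section 2 gives the algorithm and its global convergence. Section 3 shows that $2/3$ cannot be increased. Section 4 treats the local rate, and Section 5 concludes.

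## 2. The Algorithm and Global Convergence

For $x\in\operatorname{dom}\psi$, let

$$\ell(x,d)=-g(x)^Td+\psi(x)-\psi(x+d).$$

This function is concave in $d$ and vanishes at $d=0$. At iteration $k$ we put $y_0=x_k$ and, for $j=0,\dots,J$, compute

$$d_j=\arg\min_d\ q_j(d),\qquad q_j(d)=-\ell(y_j,d)+\tfrac12d^T(H_k+\mu_kI)d,\qquad y_{j+1}=y_j+d_j.\tag{3}$$

So $d_0$ is the regularized proximal Newton step and $d_1,\dots,d_J$ are the corrections. The actual and predicted reductions are

$$Ared_k=F(x_k)-F(y_{J+1}),\qquad Pred_k=\sum_{j=0}^J\Big(\ell(y_j,d_j)-\tfrac12d_j^TH_kd_j\Big).$$

**Algorithm 2.1**

*Step 1.* Choose $x_0\in\operatorname{dom}\psi$, $\delta>0$, an integer $J\ge0$, $\alpha\ge1$, $\lambda_0\ge m>0$, $0<c_0\le c_1\le c_2<1$ and $0<p_1<1<p_2$. Put $k=0$.

*Step 2.* Stop if $r(x_k)=0$.

*Step 3.* Put $\nu_k=\lambda_kr(x_k)^\delta$ and $\mu_k=\alpha\Lambda(x_k)+\nu_k$. Compute $y_1,\dots,y_{J+1}$ from (3).

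*Step 4.* Let $\varrho_k=Ared_k/Pred_k$. If $\varrho_k\ge c_0$, the iteration is successful and $x_{k+1}=y_{J+1}$. Otherwise $x_{k+1}=x_k$.

*Step 5.* Put

$$\lambda_{k+1}=\begin{cases}p_2\lambda_k,&\varrho_k<c_1,\\ \lambda_k,&c_1\le\varrho_k\le c_2,\\ \max\{p_1\lambda_k,m\},&\varrho_k>c_2.\end{cases}$$

Increase $k$ by one and return to Step 2.

For $\psi=0$, $\delta=1$ and $J=1$, this is the algorithm of Wang and Qin (2015).

**Assumption 2.1**

(a) $f$ is real analytic on $R^n$.

(b) $\psi$ is proper and convex, $\operatorname{dom}\psi$ is closed, $\psi$ is Lipschitz on bounded subsets of $\operatorname{dom}\psi$, and its graph is subanalytic.

Part (b) holds for the sum of a finite convex semialgebraic function and the indicator of a nonempty closed convex semialgebraic set. It covers the $\ell_1$, group and nuclear norms, as well as linear, second-order cone and semidefinite constraints.

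Assumption 2.1 is in force from now on. The letters $c$ and $C$ denote positive constants that may change from line to line.

Since $H_k+\mu_kI\succeq\nu_kI$, each subproblem has a unique solution, and

$$-g(y_j)-(H_k+\mu_kI)d_j\in\partial\psi(y_{j+1}).\tag{4}$$

In particular, $y_1=\operatorname{prox}_\psi(y_1-g(x_k)-(H_k+\mu_kI)d_0)$. The proximal map is nonexpansive, so

$$r(x_k)\le(2+\|H_k+\mu_kI\|)\,\|d_0\|.\tag{5}$$

Put $D_k=-q_0(d_0)$. From $q_j(d_j)\le q_j(0)=0$ and $d_0\neq0$ we get

$$Pred_k\ge D_k+\frac{\mu_k}2\sum_{j=0}^J\|d_j\|^2>0.\tag{6}$$

Moreover,

$$Pred_k-Ared_k=\sum_{j=0}^J\Big(f(y_{j+1})-f(y_j)-g(y_j)^Td_j-\tfrac12d_j^TH_kd_j\Big).$$

Hence, as long as all $y_j$ lie in a fixed bounded set,

$$|\varrho_k-1|\le \frac C{\mu_k}\max_j\|y_j-x_k\|.\tag{7}$$

We call a set or a map *definable* if it is globally subanalytic. Bounded subanalytic sets and restrictions of analytic functions to closed cubes are definable. So is everything obtained from definable objects by first-order formulas. We use the following standard facts.

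**Lemma 2.1**

(a) A definable subset of $R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

(b) If $\phi:(0,\tau_0)\to R^l$ is bounded and definable, then $t\mapsto\phi(t^N)$ extends analytically to $t=0$ for some integer $N\ge1$. Consequently, with $a=1/N$ and for small $\tau>0$,

$$\|\phi'(\tau)\|\le C\tau^{a-1},\qquad \tau\|\phi'(\tau)\|\le C\|\phi(\tau)\|,\qquad \max_{\tau/2\le\sigma\le\tau}\|\phi(\sigma)\|\le C\|\phi(\tau)\|.\tag{8}$$

*Proof.* See van den Dries and Miller (1996). The estimates (8) follow from the expansion of $\phi$ in powers of $\tau^{1/N}$. □

Let $K$ be the intersection of $\operatorname{dom}\psi$ with a closed cube. It is compact and convex, and $F,g,H,\Lambda,P,r$ are continuous and definable on $K$. Put

$$B(x,z)=f(z)-f(x)-g(x)^T(z-x).$$

The next lemma bounds the quadratic term of the model by $B$. Its second part is an inequality of Bernstein type for analytic families (compare Roytwarf & Yomdin, 1997).

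**Lemma 2.2** The following hold for all $x,z\in K$, with $e=z-x$.

(a) $B(x,z)\ge\frac13e^TH(x)e-\frac16\Lambda(z)\|e\|^2-C\|e\|^4$.

(b) If $f$ is convex, then $B(x,z)\ge\kappa\, e^TH(x)e$ for a constant $\kappa\in(0,1/2]$.

*Proof.* Let $\phi(s)=e^TH(x+se)e$. Then $B(x,z)=\int_0^1(1-s)\phi(s)\,ds$.

(a) Since $|\phi''|\le C\|e\|^4$, linear interpolation of $\phi$ gives

$$B(x,z)\ge\tfrac13\phi(0)+\tfrac16\phi(1)-C\|e\|^4.$$

Now use $\phi(1)\ge-\Lambda(z)\|e\|^2$.

(b) Suppose that no such $\kappa$ exists. By Lemma 2.1 there are an integer $N\ge1$ and curves $x(t),z(t)$, analytic at $t=0$, such that

$$0\le B(x(t),z(t))<t^N\phi_t(0)\quad\text{for small }t>0.$$

Here $\phi_t$ is the function $\phi$ for the pair $x(t),z(t)$. The function $(t,s)\mapsto\phi_t(s)$ is analytic near $\{0\}\times[0,1]$, nonnegative, and not identically zero. Therefore $\phi_t(s)=t^i(A(s)+O(t))$ uniformly in $s$, for some integer $i\ge0$ and some continuous $A\ge0$ with $A\not\equiv0$. Thus $B(x(t),z(t))\ge ct^i$, while $t^N\phi_t(0)=O(t^{i+N})$. This is a contradiction. □

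We treat three cases:

- **(i)** $0<\delta\le2/3$;
- **(ii)** $0<\delta<1$ and $f$ is convex;
- **(iii)** $0<\delta<1$ and $\psi$ is polyhedral.

Put $\bar\delta=2/3$ in case (i). In the other cases, fix a rational $\bar\delta\in[\delta,1)$. For $x\in K$, define

$$\omega(x)=\Lambda(x)+r(x)^{\bar\delta},\qquad E(x)=\max_{x+e\in K}\Big\{\ell(x,e)-\tfrac12e^T\big(H(x)+2\omega(x)I\big)e\Big\}.$$

Both functions are continuous and definable. The following inequality takes the place of the Łojasiewicz gradient inequality.

**Lemma 2.3** Let $F^*\in R$. In each of the cases (i)–(iii), there are $\gamma\in(0,1)$ and $c,\tau_0>0$ such that

$$\omega(x)E(x)\ge c\,(F(x)-F^*)^{2-2\gamma}\qquad\text{if }x\in K,\ 0<F(x)-F^*<\tau_0.\tag{9}$$

*Proof.* By Lemma 2.1(a), the compact sets $\{x\in K:F(x)=F^*+\tau\}$ are either empty for all small $\tau>0$ or nonempty for all small $\tau>0$. Only the second possibility needs attention. Choose definably a point $x(\tau)$ that minimizes $\omega E$ on each of these sets. It suffices to prove (9) along this curve.

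All functions below are evaluated at $x=x(\tau)$, primes denote derivatives in $\tau$, and $\tau$ is small. By (8), $\|x'\|\le C\tau^{a-1}$ for some $a\in(0,1]$. Since $P$ is Lipschitz on $K$, also $\|P'\|\le C\tau^{a-1}$. Put

$$\Gamma=x-P,\qquad w=\Gamma-g.$$

Then $\|\Gamma\|=r$ and $w\in\partial\psi(P)$.

*A lower bound for $\omega$.* We claim that $r\ge c\tau$. Otherwise $r=o(\tau)$, by Lemma 2.1(b). Since $F$ is Lipschitz on bounded subsets of its domain, we then have $F(P)-F^*=\tau+o(\tau)$. Differentiating the fractional power series gives $(F(P))'\to1$.

On the other hand, $\sigma\mapsto\psi(P(x(\sigma)))-w(\tau)^TP(x(\sigma))$ is minimal at $\sigma=\tau$. Hence $(\psi(P))'=w^TP'$, and

$$|(F(P))'|=|(g(P)-g+\Gamma)^TP'|\le Cr\tau^{a-1}\to0.$$

This contradiction proves the claim. Therefore

$$\omega\ge c\tau^{\bar\delta}.\tag{10}$$

*A lower bound for $E$.* We show that there is $h_0>0$ such that

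$$E\ge c\,h\tau-C\omega\tau^ah^2-C\chi\,\tau^{4a}h^4\qquad(0<h\le h_0),\tag{11}$$

where $\chi=1$ in case (i) and $\chi=0$ in the other cases.

In cases (i) and (ii), let $h\le1/2$, $z=x((1-h)\tau)$ and $e=z-x$. By (8),

$$\|e\|\le Ch\tau^a,\qquad \Lambda(z)\le C\Lambda(x)\le C\omega.$$

Lemma 2.2, with $\kappa=1/3$ in case (i), gives

$$B(x,z)-\kappa e^THe\ge-C\omega\|e\|^2-C\chi\|e\|^4.$$

Also, $\ell(x,e)=F(x)-F(z)+B(x,z)=h\tau+B(x,z)$. The displacement $2\kappa e$ is admissible in the definition of $E$. By concavity of $\ell$,

$$E\ge2\kappa\big(h\tau+B(x,z)-\kappa e^THe\big)-4\kappa^2\omega\|e\|^2,$$

and (11) follows.

In case (iii), $K$ is a finite union of polytopes on each of which $\psi$ is affine. For small $\tau$ the curve stays in one of them. Let $e=-h\tau x'$. Apply the second estimate in (8) to the slack of each inequality that defines this polytope. It shows that $x+e$ lies in the polytope for $h\le h_0$, with $h_0$ independent of $\tau$. Hence

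$$\ell(x,e)=h\tau\,(F(x))'=h\tau.$$

Monotonicity of $\partial\psi$ gives $P'^Tw'\ge0$, that is, $(x'-\Gamma')^T(\Gamma'-Hx')\ge0$. By (8),

$$x'^THx'\le C\|x'\|\,\|\Gamma'\|\le Cr\tau^{a-2}.$$

Since $r\le C\omega$ on $K$, we obtain $e^T(H+2\omega I)e\le C\omega\tau^ah^2$. This proves (11) in case (iii).

*Choice of $h$.* In (11) take

$$h=c'\min\{1,\ \tau^{1-a}/\omega,\ \tau^{(1-4a)/3}\},$$

where $c'$ is a small constant and the third entry is omitted if $\chi=0$. Then $E\ge ch\tau$, so

$$\omega E\ge c\min\{\omega\tau,\ \tau^{2-a},\ \omega\tau^{(4-4a)/3}\}.$$

By (10), the first entry is at least $c\tau^{1+\bar\delta}$. The third occurs only in case (i), where $\bar\delta=2/3$, and it is then at least $c\tau^{2-4a/3}$. Thus (9) holds with $2\gamma=\min\{1-\bar\delta,a\}$. □

**Theorem 2.1** Suppose that Assumption 2.1 and one of (i)–(iii) hold. If Algorithm 2.1 generates an infinite bounded sequence $\{x_k\}$, then

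$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$

and $x_k$ converges to a stationary point of (1).

*Proof.* Choose $K$ to contain the sequence. Since $r$ is bounded on $K$ and $\lambda_k\ge m$, there is $\kappa_0\in(0,1]$ such that $\mu_k\ge\kappa_0\omega_k$, where $\omega_k=\omega(x_k)>0$.

Let $e$ attain $E(x_k)$, and put $s=\kappa_0\omega_k/\mu_k\in(0,1]$. Using $H_k+\omega_kI\succeq0$ and $s\mu_k\le\omega_k$, we find

$$D_k\ge-q_0(se)\ge s\,\ell(x_k,e)-\frac{s^2}2e^T(H_k+\omega_kI)e-\frac{s^2}2\mu_k\|e\|^2\ge sE(x_k).$$

Thus

$$\mu_kD_k\ge\kappa_0\,\omega(x_k)E(x_k).\tag{12}$$

At a successful iteration, (6) gives

$$F(x_k)-F(x_{k+1})\ge c_0\Big(D_k+\frac{\mu_k\|x_{k+1}-x_k\|^2}{2(J+1)}\Big)\ge c\sqrt{\mu_kD_k}\,\|x_{k+1}-x_k\|.\tag{13}$$

The inequality between the outer terms also holds at unsuccessful iterations.

Let $F^*=\lim F(x_k)$ and $\tau_k=F(x_k)-F^*$. If some $\tau_k$ is zero, no later iteration is successful, so the sequence is eventually constant. Otherwise (9), (12), (13) and the concavity of $\tau^\gamma$ give, for large $k$,

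$$\tau_k^\gamma-\tau_{k+1}^\gamma\ge\gamma\tau_k^{\gamma-1}(\tau_k-\tau_{k+1})\ge c\|x_{k+1}-x_k\|.$$

Summation proves finite length. Hence $x_k\to x^*$ for some $x^*\in K$.

Suppose that $r(x^*)>0$. By convexity and Assumption 2.1(b), $\ell(y,d)\le C\|d\|$ for all $d$ and all $y$ in a given bounded subset of $\operatorname{dom}\psi$. Together with $q_j(d_j)\le0$, this gives $\|d_j\|\le C/\nu_k$ by induction on $j$, provided $\nu_k$ is large.

By (7), there is therefore $\bar\lambda$ such that, for large $k$, the inequality $\lambda_k\ge\bar\lambda$ implies $\varrho_k>c_2$. So $\{\lambda_k\}$ is bounded, and Step 5 shows that infinitely many iterations are successful. Along these iterations $Pred_k\to0$. The numbers $\mu_k$ are bounded above and away from zero. Hence (6) gives $d_0\to0$ along them, and (5) gives $r(x^*)=0$, a contradiction. □

**Remark 2.1** The proof of finite length allows inexact subproblem solutions. It needs only that $q_j(d_j)\le0$ for all $j$ and that $-q_0(d_0)$ is at least a fixed positive fraction of $-\min q_0$.

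## 3. Sharpness of the Exponent 2/3

Fix $\delta>2/3$ and an even integer $N$ so large that

$$\min\{N-2,\ \delta(N-1)\}>\frac{2N+4}3.\tag{14}$$

We construct a problem on which the iterates stay on a curved part of the boundary of the feasible set. The steps are then governed by the curvature of the boundary, and the regularization becomes negligible. The iterates follow a gradient flow in a Hessian metric, in the sense of Alvarez, Bolte and Brahic (2004), and we arrange for this flow to spiral.

### 3.1 Construction of the Problem

Identify $R^2$ with the complex plane. Write $x=(\xi,t)\in R^5$, where $\xi=(u,z)$ and $u,z\in R^2$. Put

$$U=\begin{pmatrix}u_1&u_2\\u_2&-u_1\end{pmatrix},\qquad \Omega=\left\{x:\ t\le1,\ \begin{pmatrix}t&z^T&0\\z&I+U&U\\0&U&I\end{pmatrix}\succeq0\right\},$$

and let $\psi$ be the indicator function of $\Omega$. Let

$$W=I+U-U^2=(1-|u|^2)I+U,\qquad \Delta=\det W=(1-|u|^2)^2-|u|^2.$$

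The matrix inequality is equivalent to $\begin{pmatrix}t&z^T\\z&W\end{pmatrix}\succeq0$, so $\Omega$ is compact. For $|u|<1/2$ we have $W\succ0$. If also $t<1$, then $x\in\Omega$ exactly when

$$t\ge Q(\xi):=z^TW^{-1}z=\frac{(1-|u|^2)|z|^2-\operatorname{Re}(u\bar z^2)}{\Delta}.$$

Put $\zeta=W^{-1}z$. The second derivative of $Q$ in the direction $(\dot u,\dot z)$ is

$$2\dot\zeta^TW\dot\zeta+2|\zeta|^2|\dot u|^2,\qquad\text{where }W\dot\zeta=\dot z-\dot W\zeta.$$

Hence $\nabla^2Q\succ0$ whenever $|u|<1/2$ and $z\ne0$.

Consider the linear maps $T_{s,\theta}(u,z)=(e^{2i\theta}u,\ e^{s+i\theta}z)$. They satisfy $Q\circ T_{s,\theta}=e^{2s}Q$. Every $\xi$ with $z\neq0$ can be written as

$$\xi=T_{s,\theta}(v,1),\qquad z=e^{s+i\theta},\quad v=u\bar z^2/|z|^2.$$

We use $(v,s,\theta)$ as coordinates, with $\theta$ lifted to $R$.

Let $v_*=i/4$. For $b\in R^2$ and $M>0$ to be chosen, define

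$$\Phi(v)=1+b^T(v-v_*)+\tfrac M2|v-v_*|^2,\qquad \varphi(\xi)=|z|^N\Phi(v),$$

$$f(x)=\tfrac12\big(\Delta\,(t-Q(\xi))\big)^2+\varphi(\xi).\tag{15}$$

Since $N$ is even and $|v|=|u|$, the function $\varphi$ is a polynomial, homogeneous of degree $N$ in $z$. Thus $f$ is a polynomial, and Assumption 2.1 holds. Note that $\varphi\circ T_{s,\theta}=e^{Ns}\varphi$.

Let $L_v$ be the Jacobian of $(v,s,\theta)\mapsto T_{s,\theta}(v,1)$ at $(v,0,0)$. It is invertible. Put

$$G(v)=L_v^T\,\nabla^2Q(v,1)\,L_v\succ0,\qquad V(v)=-\nabla^2Q(v,1)^{-1}\nabla\varphi(v,1).$$

In the coordinates $(v,s,\theta)$, the direction $V(v)$ becomes

$$Y(v)=(Y_v,Y_s,Y_\theta)=L_v^{-1}V(v)=-G(v)^{-1}\big(\nabla\Phi(v),\ N\Phi(v),\ 0\big).\tag{16}$$

**Lemma 3.1** One can choose $b$, $M$, $\eta\in(0,1/8)$ and $c>0$ so that $\Phi>0$ everywhere and, for $|v-v_*|\le\eta$,

$$(v-v_*)^TY_v\le-c|v-v_*|^2,\qquad Y_s\le-c,\qquad Y_\theta\ge c.\tag{17}$$

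*Proof.* Differentiate Euler's identity $\nabla Q^T(0,z)=2Q$ in the direction $(2iu,iz)$, in which the derivative of $Q$ is zero. At $(v,1)$ this gives

$$G_{s\theta}(v)=-\nabla Q(v,1)^T(0,i)=\frac{2\operatorname{Im}v}{\Delta}.$$

In particular, $G_{s\theta}(v_*)>0$. With $G$ evaluated at $v_*$, solve

$$\begin{pmatrix}G_{ss}&G_{s\theta}\\G_{s\theta}&G_{\theta\theta}\end{pmatrix}\begin{pmatrix}a_s\\a_\theta\end{pmatrix}=-\begin{pmatrix}N\\0\end{pmatrix}.$$

The matrix is positive definite, so $a_s<0<a_\theta$. Take $b=-(G_{vs}a_s+G_{v\theta}a_\theta)$. By (16), $Y(v_*)=(0,a_s,a_\theta)$ for every $M$.

The Jacobian of $Y_v$ at $v_*$ is $-M\,(G^{-1})_{vv}$ plus a matrix independent of $M$. For large $M$, its symmetric part is negative definite and $\Phi>0$. Then (17) holds for small $\eta$. □

### 3.2 Behaviour of Algorithm 2.1

Fix $f$ as above, and fix arbitrary admissible values of the other parameters of the algorithm. Let

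$$S(s_0)=\{(\xi,Q(\xi)):\ |v-v_*|\le\eta,\ s\le s_0\}.$$

For a point of this set, write

$$\rho=|z|=e^s,\qquad \varepsilon=(\rho^{N-4}/\Delta^2)^{1/3}.$$

**Lemma 3.2** There is a positive continuous function $h(v)$ such that the following holds for sufficiently negative $s_0$. If $x_k\in S(s_0)$ has coordinates $(v,s,\theta)$ and $m\le\lambda_k\le\lambda_0$, then $r(x_k)>0$ and $\varrho_k>1$. Moreover, $x_{k+1}$ lies on the surface $t=Q(\xi)$ and has coordinates

$$(v,s,\theta)+\varepsilon\big(h(v)Y(v)+o(1)\big).\tag{18}$$

The term $o(1)$ tends to zero as $s\to-\infty$, uniformly in $v$, $\theta$ and $\lambda_k$.

*Proof.* On the surface $t=Q(\xi)$, formula (15) gives

$$g=(\nabla\varphi,0),\qquad H=\Delta^2\,\mathbf n\mathbf n^T+\operatorname{diag}(\nabla^2\varphi,0),\qquad \mathbf n=(-\nabla Q,1).$$

At $x_k$, the vector $g$ is nonzero and is not a multiple of the normal $\mathbf n$. Hence $0<r(x_k)\le\|g\|=O(\rho^{N-1})$. Also $\Lambda(x_k)\le\|\nabla^2\varphi\|=O(\rho^{N-2})$. By (14),

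$$(\mu_k+\|\nabla^2\varphi\|)\,\varepsilon^2=o(\rho^N\varepsilon).\tag{19}$$

By compactness, it is enough to prove the assertions along a sequence of such states with $s\to-\infty$ and $v$ convergent.

Write $x_k=(\xi,Q(\xi))$, $T=T_{s,\theta}$ and $\hat\xi=(v,1)$. Introduce affine coordinates $(w,\sigma)\in R^4\times R$ for a trial point $y$ by

$$y=\big(\xi+\varepsilon Tw,\ \ Q(\xi)+\varepsilon\nabla Q(\xi)^TTw+\rho^2\varepsilon^2\sigma\big).$$

On bounded sets of $(w,\sigma)$, the constraint $y\in\Omega$ eventually reads

$$\sigma\ge\varepsilon^{-2}\big(Q(\hat\xi+\varepsilon w)-Q(\hat\xi)-\varepsilon\nabla Q(\hat\xi)^Tw\big)=\tfrac12w^TAw+o(1),\tag{20}$$

where $A=\nabla^2Q(\hat\xi)$.

Put $\hat g=\nabla\varphi(\hat\xi)$, so that $V=-A^{-1}\hat g$, and put $\beta=V^TAV=-\hat g^TV>0$. Let $h_0=0$, and let $h_{j+1}>h_j$ be the unique positive solution of

$$\beta\,h_{j+1}(h_{j+1}^2-h_j^2)=2.\tag{21}$$

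These numbers depend continuously on $v$. We prove by induction that $y_j$ lies on the surface and has coordinates

$$(w_j,\sigma_j)=(h_jV,\ \beta h_j^2/2)+o(1).\tag{22}$$

This is clear for $j=0$. Suppose it holds for $j$. For $d=y-y_j$ we have

$$g(y_j)^Td=\rho^N\varepsilon\,\nabla\varphi(\hat\xi+\varepsilon w_j)^T(w-w_j),\qquad \mathbf n^Td=\rho^2\varepsilon^2(\sigma-\sigma_j),$$

where $\mathbf n$ is taken at $x_k$. Also $\|d\|\le C\varepsilon\|(w-w_j,\sigma-\sigma_j)\|$. Since $\Delta^2\rho^4\varepsilon^4=\rho^N\varepsilon$, it follows from (19) that the smooth part of $q_j$, divided by $\rho^N\varepsilon$, equals

$$\hat g^T(w-w_j)+\tfrac12(\sigma-\sigma_j)^2\tag{23}$$

plus a quadratic polynomial whose coefficients tend to zero.

The limiting subproblem is therefore

$$\min\ \hat g^Tw+\tfrac12(\sigma-\beta h_j^2/2)^2\qquad\text{s.t. }\sigma\ge\tfrac12w^TAw.$$

It is convex and satisfies Slater's condition. With multiplier $\varkappa\ge0$, its optimality conditions include $\hat g+\varkappa Aw=0$ and $\sigma-\beta h_j^2/2=\varkappa$. Since $\hat g\ne0$, we have $\varkappa>0$, and the constraint is active. By (21), the unique solution is $(h_{j+1}V,\ \beta h_{j+1}^2/2)$, with $\varkappa=1/h_{j+1}$.

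Restrict the actual subproblem to the closed unit ball around this solution. By (20), the limiting solution becomes feasible after $\sigma$ is raised by $o(1)$. Together with (23) and uniqueness, this shows that the restricted minimizers converge to the limiting solution. They are eventually interior to the ball, so by convexity they solve the unrestricted subproblem. This proves (22) for $j+1$.

At the minimizer, the $\sigma$-derivative of the scaled smooth part of $q_j$ is $1/h_{j+1}+o(1)>0$. Thus the constraint (20) is active, and $y_{j+1}$ lies on the surface. The induction is complete.

Put $h(v)=h_{J+1}$. From (19), (22) and (23),

$$Ared_k=\rho^N\varepsilon\,(\beta h+o(1)),\qquad Pred_k=\rho^N\varepsilon\Big(\beta h-\frac12\sum_{j=1}^{J+1}h_j^{-2}+o(1)\Big).\tag{24}$$

Since $Pred_k>0$, we get $\varrho_k>1$, and the step is accepted. The $\xi$-component of $x_{k+1}$ is $T\big(\hat\xi+\varepsilon(hV+o(1))\big)$. By (16), its coordinates are given by (18). □

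**Theorem 3.1** Let $\delta>2/3$, and let $\psi$ be the indicator function of the compact spectrahedron $\Omega\subset R^5$. There is a nonnegative polynomial $f$ with the following property. For every choice of $J$ and of the other parameters of Algorithm 2.1, there is a nonempty open set of starting points in $\Omega$ from which every iteration is successful and the set of accumulation points of $\{x_k\}$ is the circle

$$\{(u,0,0):\ |u|=1/4\}.$$

All points of this circle are global minimizers.

*Proof.* Take $f$ from (15) and Lemma 3.1, and take $s_0$ sufficiently negative. Suppose that $x_k\in S(s_0)$ and $\lambda_k\le\lambda_0$. By (17) and (18),

$$c\varepsilon_k\le s(x_k)-s(x_{k+1})\le C\varepsilon_k,\qquad c\varepsilon_k\le\theta_{k+1}-\theta_k\le C\varepsilon_k,\tag{25}$$

$$|v_{k+1}-v_*|^2\le(1-c\varepsilon_k)|v_k-v_*|^2+o(\varepsilon_k).\tag{26}$$

We may assume that the last term is at most $c\eta^2\varepsilon_k$. Then $x_{k+1}\in S(s_0)$. Since $\varrho_k>1$, we also have $\lambda_{k+1}\le\lambda_k$. So (25) and (26) hold at all later iterations.

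If $s(x_k)$ were bounded below, $\varepsilon_k$ would be bounded away from zero, which contradicts (25). Hence $s(x_k)\to-\infty$, $\varepsilon_k\to0$ and $\sum\varepsilon_k=\infty$. It follows that $z_k\to0$ and $t_k\to0$, and (26) gives $v_k\to v_*$. By (25), $\theta_k\to\infty$ with increments that tend to zero. Since $u_k=e^{2i\theta_k}v_k$, the accumulation points form exactly the stated circle. On this circle $f=0$.

It remains to find an open set of starting points. Take $\bar x\in S(s_0)$ with $v=v_*$. Near $\bar x$ we have $r>0$, so the trial points and the ratio of the first iteration depend continuously on $x_0\in\Omega$.

For $x_0=\bar x$, the ratio exceeds one, the $t$-derivative of the smooth part of $q_J$ is positive at $d_J$, and $x_1$ satisfies $|v-v_*|<\eta$ and $s<s_0$. These strict inequalities persist for nearby $x_0\in\Omega$, and they force $x_1\in S(s_0)$. Every neighbourhood of $\bar x$ contains interior points of $\Omega$, which completes the proof. □

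**Remark 3.1** The threshold is the same for a line search. Take $J=0$, $\alpha>1$ and a constant $\lambda_k>0$. Put $x_{k+1}=x_k+a_kd_0$, where $a_k$ is found by backtracking from $1$ until

$$F(x_k)-F(x_k+a_kd_0)\ge c_0\,a_k\,\ell(x_k,d_0).$$

Since $H_k+\mu_kI\succeq(1-1/\alpha)\mu_kI$, we have

$$\ell(x_k,d_0)\ge D_k+\tfrac12(1-1/\alpha)\mu_k\|d_0\|^2.$$

This gives the outer inequality of (13), and hence finite length of bounded sequences in cases (i)–(iii). If the limit were not stationary, $\mu_k$ would be bounded above and away from zero. The estimate $F(x_k+ad_0)-F(x_k)\le-a\ell(x_k,d_0)+Ca^2\|d_0\|^2$ would then keep $a_k$ away from zero. Thus $d_0\to0$, contrary to (5).

In the example, (22) and (24) show that $Ared_k/\ell(x_k,d_0)\to1$ as $s\to-\infty$. So unit steps are accepted, and the conclusion of Theorem 3.1 holds for this method too.

## 4. Local Convergence of Algorithm 2.1

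We now show that corrections restore the local order that is lost by taking $\delta\le2/3$. The argument extends the error bound analysis of Yue, Zhou and So (2019) and Liu, Pan, Wu and Yang (2022) to correction steps. Let

$$X=\{x:\ r(x)=0,\ H(x)\succeq0\}.$$

**Assumption 4.1**

(a) Algorithm 2.1 generates an infinite sequence that converges to a stationary point $x^*$.

(b) $X$ is nonempty, and there is $\beta_1>0$ such that $r(x)\ge\beta_1\operatorname{dist}(x,X)$ for all $x\in\operatorname{dom}\psi$ near $x^*$.

By Theorem 2.1, part (a) is automatic for infinite bounded sequences in cases (i)–(iii). The set $X$ is closed, so Assumption 4.1 implies $x^*\in X$. At iteration $k$, write $e_j=\operatorname{dist}(y_j,X)$. In particular, $e_0=\operatorname{dist}(x_k,X)$.

**Lemma 4.1** Suppose that Assumptions 2.1 and 4.1 hold and $0<\delta<1$. For large $k$,

$$\|d_j\|\le Ce_j,\qquad \|y_{j+1}-x_k\|\le Ce_0\qquad(0\le j\le J).\tag{27}$$

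Moreover, $\varrho_k\to1$ and $\{\lambda_k\}$ is bounded.

*Proof.* Since $H\succeq0$ on $X$, we have $\Lambda(x_k)\le Ce_0$. The error bound gives $\nu_k\ge ce_0^\delta$. Hence $e_0+\mu_k\le C\nu_k$.

Suppose that $\|y_j-x_k\|\le Ce_0$, which is true for $j=0$. Then $e_j\le Ce_0$. Let $\bar y$ be a point of $X$ nearest to $y_j$. Apply monotonicity of $\partial\psi$ to (4) and to $-g(\bar y)\in\partial\psi(\bar y)$. This gives

$$\nu_k\|y_{j+1}-\bar y\|\le\|g(\bar y)-g(y_j)-(H_k+\mu_kI)(\bar y-y_j)\|\le(Ce_0+\mu_k)e_j\le C\nu_ke_j.$$

Therefore $\|d_j\|\le Ce_j$, and (27) follows by induction.

By (7), $|\varrho_k-1|\le Ce_0^{1-\delta}\to0$. So $\lambda_k$ is eventually nonincreasing. □

**Theorem 4.1** Suppose that Assumptions 2.1 and 4.1 hold and $0<\delta<1$. Then

$$\|x_{k+1}-x^*\|=O\big(\|x_k-x^*\|^{1+(J+1)\delta}\big).\tag{28}$$

In particular, the convergence is cubic for $\delta=2/3$ and $J=2$.

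*Proof.* By Lemma 4.1, all late iterations are successful. Since $\lambda_k$ is bounded and $r(x_k)\le Ce_0$, we have $\mu_k\le Ce_0^\delta$.

Nonexpansiveness of the proximal map gives $r(y)\le\|g(y)+w\|$ for every $w\in\partial\psi(y)$. So the error bound, (4) and (27) yield

$$\beta_1e_{j+1}\le\|g(y_{j+1})-g(y_j)-(H_k+\mu_kI)d_j\|\le(Ce_0+\mu_k)\|d_j\|\le Ce_0^\delta e_j.$$

Applying this for $j=0,\dots,J$, we obtain

$$\operatorname{dist}(x_{k+1},X)\le C\operatorname{dist}(x_k,X)^{1+(J+1)\delta}.$$

In particular, the distances are eventually at least halved at each iteration. By (27),

$$\operatorname{dist}(x_k,X)\le\|x_k-x^*\|\le\sum_{i\ge k}\|x_{i+1}-x_i\|\le C\operatorname{dist}(x_k,X).$$

This proves (28). □

The order in (28) is exact. For $f(x)=x^2/2$ and $\psi=0$, we have $\varrho_k=1$ and $x_{k+1}=(\mu_k/(1+\mu_k))^{J+1}x_k$, with $\mu_k=m|x_k|^\delta$ for large $k$. In particular, for $J=0$ and $\delta\le2/3$ the guaranteed order is at most $5/3$.

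## 5. Concluding Remarks

For $\delta>0$ and any fixed number of corrections, the bounded iterates of Algorithm 2.1 converge on every problem satisfying Assumption 2.1 if and only if $\delta\le2/3$. For $2/3<\delta<1$, failure requires both a nonconvex $f$ and a nonpolyhedral $\psi$. The endpoint $\delta=1$ in the convex and polyhedral cases is not treated here. With $\delta=2/3$ and two corrections, one Hessian per iteration gives convergence of all bounded sequences, and the rate is cubic under the error bound of Assumption 4.1.
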